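\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bk{{\bf k}}
\def\br{{\bf r}}
\def\bp{{\bf p}}
\def\bq{{\bf q}}
\def\one{{\bf 1}}
\def\tr{{\rm tr}\,}
\def\Pf{{\rm Pf}}
\def\te{\widetilde{\varepsilon}}

\begin{document}

\title{Multi-time correlators of vicious walkers and M\"obius graphs on several polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ Brownian particles on a line, which start from the origin and are conditioned not to meet during $(0,T]$. Katori and Komatsuda expanded their moments at a single time in M\"obius graphs on one polygon and found the coefficients in closed form. We solve the corresponding problem for the joint cumulant of any number $n\geq2$ of power sums, at arbitrary times and for every $N$. Each coefficient is a finite signed sum of products of explicit polynomials in $N$. At equal times the formula counts, in all genera, the connected gluings of $n$ prescribed polygons with a given number of twisted ribbons. At time $T$ it gives the joint cumulants of traces in the Gaussian orthogonal ensemble. We then compare $n$ polygons having $2k$ sides in total with a single $2k$-gon. If $n$ is fixed, the polygons have comparable sizes and the genus grows faster than $\log k$, the numbers of connected non-orientable gluings with a given number of vertices are shown to be asymptotically equal.
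\end{abstract}

\maketitle

\section{INTRODUCTION}

Vicious walkers, which are random walkers forbidden to meet, were introduced as a model of wetting and melting \cite{Fis84}, and their continuum limit is closely tied to random matrices \cite{Dys62}. Suppose that $N$ Brownian particles start from the origin and that collisions are forbidden only up to a finite time $T$. The distribution of their positions $x_1(t),\dots,x_N(t)$ then moves from the eigenvalue statistics of the Gaussian unitary ensemble (GUE) for $t\ll T$ to that of the Gaussian orthogonal ensemble (GOE) at $t=T$ \cite{KT02}, following the two-matrix model of Pandey and Mehta \cite{PM83}.

Katori and Komatsuda \cite{KK03} described this transition through the moments $\langle\sum_jx_j(t)^{2k}\rangle$. Such a moment is a sum over M\"obius graphs, obtained by joining the sides of a $2k$-gon in pairs with ribbons, and each twisted ribbon has the weight $\gamma=t/(2T-t)$. Their main result is a closed expression for the number $\te_{g,m}(k)$ of graphs with $m\geq1$ twisted ribbons and non-orientable genus $g$. It was derived from the one-particle density. They left the correlators of moments at different times as a problem.

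These correlators lead to graphs on several polygons. For orientable graphs, the one-polygon formula of Harer and Zagier \cite{HZ86} has been extended to two polygons \cite{GS10,MS09} and to any number of them \cite{BH07,DY17}. With twisted ribbons, the explicit all-genus formulas of Goulden and Jackson \cite{GJ97} and Bernardi \cite{Ber12} concern one polygon, as does the recursion of Ledoux \cite{Led09}. For more polygons there are recursive schemes \cite{AAPZ,AFMPS,BCD22}. The quaternion determinants of Nagao, Katori and Tanemura \cite{NKT03} represent the correlators as multiple integrals, whose kernels are built from $N$ skew-orthogonal polynomials. We are not aware of an evaluation of these integrals as explicit polynomials in $N$ for general degrees, even for two traces in the GOE.

In the present paper we give this evaluation for any number of polygons and arbitrary times (Theorem 1). The formula of \cite{KK03} for twisted graphs is its one-polygon case. We then use it to study graphs of large genus (Theorem 2). For a fixed number of polygons of comparable sizes, with $2k$ sides in total and genus much larger than $\log k$, the number of connected non-orientable graphs with $V$ vertices is asymptotically the same as for one $2k$-gon. The relative error is exponentially small if the genus is proportional to $k$. Earlier asymptotic results include those for one polygon in fixed non-orientable genus \cite{BC11} and in growing orientable genus \cite{EFLW}. For orientable random gluings, Chmutov and Pittel \cite{CP16} showed that the law of $V$ is insensitive in total variation to the sizes of the polygons. That result concerns the typical values $V\approx\log k$, while ours covers exponentially rare values too.

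Section II introduces the matrix process and the correlators. Section III gives the graphical expansion, an example and the general formula, which is proved in Sec.~IV. Section V treats large genus, and Sec.~VI contains some remarks. Two lemmas are proved in Appendices A and B.

\section{VICIOUS WALKS AND MATRIX PROCESS}

Let $H(t)$, $0\leq t\leq T$, be the $N\times N$ Hermitian matrix with
$$
H_{jj}=B_{jj},\qquad H_{j\ell}=(B_{j\ell}+\sqrt{-1}\,\beta_{j\ell})/\sqrt2\quad(j<\ell),
$$
where the $B_{j\ell}$ are standard Brownian motions, the $\beta_{j\ell}$ are Brownian bridges of duration $T$, and all are independent. Katori and Tanemura proved that the ordered eigenvalues of $H(t)$ have, as a process, the law of the vicious walkers started from the origin (Theorem 2.2 of \cite{KT03}).

Fix $0<t_1\leq\dots\leq t_n\leq T$ and set
$$
Y_a=\frac{\sqrt{2T}}{t_a}H(t_a),\qquad u_a=\frac1{\gamma_a}=\frac{2T-t_a}{t_a},
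$$
so that $u_1\geq\dots\geq u_n\geq1$. For $s\leq t$ the covariances of the motion and the bridge are $s$ and $s(1-t/T)$. Hence
\begin{equation}
\langle(Y_a)_{ij}(Y_b)_{i'j'}\rangle=u_b\,\delta_{ij'}\delta_{ji'}+\delta_{ii'}\delta_{jj'},\qquad a\leq b.
\label{cov}
\end{equation}

For positive integers $\bk=(k_1,\dots,k_n)$ we study the joint cumulant
$$
M^{\rm c}_{N,T}({\bf t},\bk)=\Big\langle\prod_{a=1}^n\sum_{j=1}^Nx_j(t_a)^{k_a}\Big\rangle_{\rm c}.
$$
The joint moments are recovered by summing products of cumulants over set partitions. The cumulant vanishes if the total degree is odd, so we assume $k_1+\dots+k_n=2k$.

\section{GRAPHICAL EXPANSIONS}

\subsection{Wick formula}

Represent $\tr Y_a^{k_a}$ by an oriented $k_a$-gon with labeled sides. A {\it M\"obius graph} $\Gamma$ is a pairing of all $2k$ sides by ribbons, each of which is untwisted or twisted. The two kinds correspond to the first and second terms of (\ref{cov}). The number $V(\Gamma)$ of free matrix indices is the number of vertices of the glued surface. If this surface is connected and non-orientable, its genus is $2-n+k-V(\Gamma)$.

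Let $r_b(\Gamma)$ be the number of untwisted ribbons which join polygon $b$ to a polygon $a\leq b$. For $\br=(r_1,\dots,r_n)$ put
$$
F_{\bk,\br}(N)=\sum_{\Gamma\ {\rm connected},\ \br(\Gamma)=\br}N^{V(\Gamma)}.
$$
These graphs have $m=k-\sum_ar_a$ twisted ribbons. The Wick weights factorize over connected components, so that
\begin{equation}
M^{\rm c}_{N,T}({\bf t},\bk)=\prod_{a=1}^n\Big(\frac{t_a}{\sqrt{2T}}\Big)^{k_a}\sum_{\br}F_{\bk,\br}(N)\prod_{a=1}^n\gamma_a^{-r_a}.
\label{expansion}
\end{equation}
The problem is to determine the polynomials $F_{\bk,\br}$.

\subsection{An example: two digons}

For $\bk=(2,2)$ a connected graph has two ribbons between the digons. There are two pairings and four choices of twists. If the ribbons are of the same kind, the surface is a sphere and $V=2$. Otherwise it is a projective plane and $V=1$. Thus
\begin{equation}
M^{\rm c}_{N,T}({\bf t},(2,2))=\Big(\frac{t_1t_2}{2T}\Big)^2\Big(2N^2+\frac{4N}{\gamma_2}+\frac{2N^2}{\gamma_2^2}\Big).
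\label{example}
\end{equation}
The first term shows that a graph on several polygons can have twisted ribbons and still be orientable.

\subsection{General formula}

Each polygon will contribute one of the polynomials
\begin{equation}
w_{\ell,r}(x)=\sum_{j=0}^{\min(r,\ell-r)}\frac{\ell!}{2^jj!\,(\ell-r-j)!}\binom{x}{r-j},\qquad0\leq r\leq\ell.
\label{w}
\end{equation}
For $q\geq0$ let $\pi_q=(N+q-1)(N+q-3)\cdots$, where the last factor is $N$ or $N+1$. Thus $\pi_0=1$, $\pi_1=N$, $\pi_2=N+1$ and $\pi_3=N(N+2)$. Define three functions of integers by
\begin{align*}
R(q)&=\pi_q&&\text{if $q>0$ is odd},\\
I(q,q')=-I(q',q)&=\pi_q\pi_{q'}&&\text{if $q>q'\geq0$, $q$ is odd and $q'$ is even},\\
D(p,p+1)=-D(p+1,p)&=(N-1)(N-2)\cdots(N+p+1)&&\text{if $p\leq-2$},
\end{align*}
all other values being zero.

Given $\bp,\bq\in\mathbb Z^n$, arrange $2n$ letters in the order $q_n,p_n,\dots,q_1,p_1$. To two letters, written in this order, assign the value
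\begin{equation}
\begin{aligned}
(q_a,q_b)&\mapsto I(q_a,q_b),\qquad(p_a,p_b)\mapsto D(p_a,p_b),\\
(q_a,p_b)&\mapsto\one_{\{q_a=p_b<0\}}+R(q_a)\one_{\{p_b=-1\}}\qquad(a\geq b),\\
(p_b,q_a)&\mapsto\one_{\{q_a=p_b\geq0\}}-R(q_a)\one_{\{p_b=-1\}}\qquad(a<b).
\end{aligned}
\label{table}
\end{equation}
The Pfaffian of these values is a signed sum over pairings of the letters. Let $\Pf^{\rm c}(\bp,\bq)$ be the part of this sum coming from pairings which connect all the $n$ {\it blocks} $\{q_a,p_a\}$.

\begin{theorem}
Let $0\leq r_a\leq k_a$ and $d_a=k_a-2r_a$. Assume $n\geq2$, or $n=1$ and $m\geq1$. Then the coefficients in (\ref{expansion}) are given, as polynomials in $N$, by
\begin{equation}
F_{\bk,\br}(N)=\sum_{\bp\in\mathbb Z^n}\Pf^{\rm c}(\bp,\bp+{\bf d})\prod_{a=1}^nw_{k_a,r_a}(N+p_a).
\label{main}
\end{equation}
Only terms with $|p_a|\leq2k$ and $|p_a+d_a|\leq2k$ for all $a$ contribute.
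\end{theorem}

We first describe the terms of (\ref{main}), which proves the last assertion. Choose a connected pairing and, for each mixed pair, one of the two summands in (\ref{table}). Call the first summand a {\it link} from $a$ to $b$. It forces $q_a=p_b$, and this common {\it height} is nonnegative exactly when $a<b$. The links arrange the blocks in {\it chains}, and there are two possibilities.

(a) All blocks form one closed chain. Then $2m=\sum_ad_a=0$, so $n\geq2$, and $p_1<0\leq q_1$.

(b) All chains are open. Their ends are joined by factors $R$, $I$ and $D$, with equally many $I$'s and $D$'s. Each chain starts at some $p\leq-1$ and ends at some $q\geq0$.

In both cases each chain contains a negative and a nonnegative height. Since $\sum_a|d_a|\leq2k$, all heights lie in $[-2k,2k]$. Moreover, one summation index remains free in case (a), and one for each factor $D$ in case (b). So (\ref{main}) consists of at most $\lfloor n/2\rfloor$-fold sums of products of the polynomials above, and their ranges do not depend on $N$.

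For $n=1$ and $m\geq1$ there is a single term,
\begin{equation}
f_m(N):=\sum_{g=1}^k\te_{g,m}(k)N^{k+1-g}=\pi_{2m-1}\,w_{2k,k-m}(N-1).
\label{one}
\end{equation}
This is the formula of \cite{KK03}.

For $n=2$ write $w_a(p)=w_{k_a,r_a}(N+p)$. Then $F_{\bk,\br}=0$ if $d_1\leq0$. For $d_1\geq1$ and $m=0$ it equals $\sum_{p=-d_1}^{-1}w_1(p)w_2(p+d_1)$. For $d_1\geq1$ and $m\geq1$ we obtain
\begin{align}
F_{\bk,\br}={}&\pi_{2m-1}\big\{w_1(-1)w_2(d_1-1)-\one_{\{d_2\leq0\}}w_1(d_2-1)w_2(-1)\big\}\nonumber\\
&-R(d_1-1)R(d_2-1)w_1(-1)w_2(-1)\nonumber\\
&+\sum_{j\geq1}j!\binom{N-1}{j}\big\{I(d_1-j,d_2-j-1)w_1(-j)w_2(-j-1)+(1\leftrightarrow2)\big\}.
\label{two}
\end{align}
For $\bk=(2,2)$ and $\br=(0,0),(0,1),(0,2)$ these expressions give
$$
N(N+2)-N^2+2N(N-1),\qquad N\{(2N+3)-(2N-1)\},\qquad N(N-1)+(N+1)N,
$$
in agreement with (\ref{example}).

The expansion by genus is read off with the Stirling numbers of the first kind $s(j,\ell)$. Indeed, every factor depending on $N$ in (\ref{w}) and (\ref{table}) is of the form
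$$
\prod_{i=0}^{j-1}(N+b-ei)=\sum_{0\leq v\leq\ell\leq j}s(j,\ell)\binom{\ell}{v}e^{j-\ell}b^{\ell-v}N^v,\qquad e\in\{1,-2\}.
$$

\section{CALCULATION BY FREE FERMIONS}

We now prove (\ref{main}). Both sides are polynomials in $N$, so we may assume that $N$ is even and $N>4k$. Free fermions were applied to integrals over symmetric matrices by van de Leur \cite{vdL01}, and cumulants of tau functions of neutral fermions were expressed by connected parts of Pfaffians in \cite{WY22}. Here we separate the twisted ribbons from the untwisted ones, which makes all the contractions elementary.

\subsection{Separation of twisted ribbons}

Let $G$ be an $N\times N$ matrix with independent real standard Gaussian entries. Let $W(u)$ be an independent Hermitian Brownian motion with $\langle W_{ij}(u)W_{i'j'}(u')\rangle=\min(u,u')\delta_{ij'}\delta_{ji'}$. The matrices $G+W(u_a)$ satisfy (\ref{cov}). By the Wick formula, every polynomial in their entries has the same average as for the $Y_a$.

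The generator of $W$ is ${\cal L}=\frac12\sum_{i,j}\partial_{ij}\partial_{ji}$. A conjugation-invariant polynomial $\phi$ is a symmetric polynomial in the eigenvalues, and Harish-Chandra's formula \cite{HC57} states that
\begin{equation}
{\cal L}\phi=\frac1{2\Delta}\sum_j\partial_j^2(\Delta\phi),\qquad\Delta=\prod_{i<j}(x_i-x_j).
\label{radial}
\end{equation}
Let $P_a$ be multiplication by $\sum_jx_j^{k_a}$ and put $\widehat P_a=e^{u_a{\cal L}}P_ae^{-u_a{\cal L}}$. The exponential series terminate on polynomials. The Markov property of $W$ gives
\begin{equation}
\Big\langle\prod_a\tr Y_a^{k_a}\Big\rangle
=\big\langle(e^{u_n{\cal L}}P_ne^{(u_{n-1}-u_n){\cal L}}\cdots e^{(u_1-u_2){\cal L}}P_11)(G)\big\rangle
=\big\langle(\widehat P_n\cdots\widehat P_11)(G)\big\rangle.
\label{markov}
\end{equation}
By (\ref{radial}), $\widehat P_a$ acts on $\Delta\phi$ as $\sum_j(x_j+u_a\partial_j)^{k_a}$. Expanding $e^{s(x+u\partial)}=e^{us^2/2}e^{sx}e^{us\partial}$, we find
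\begin{equation}
(x+u\partial)^\ell x^l=\sum_{r=0}^{\ell}u^rw_{\ell,r}(l)\,x^{l+\ell-2r}.
\label{action}
\end{equation}

Identify $\det(x_j^{l_i})$ with $x^{l_1}\wedge\dots\wedge x^{l_N}$ in the exterior algebra of $\mathbb C[x]$. Then $\Delta$ becomes $\Omega=x^{N-1}\wedge\dots\wedge x^0$. For $p\geq-N$ let $\psi_p$ be left exterior multiplication by $x^{N+p}$ and let $\psi_p^*$ be the dual contraction, so that $\{\psi_q,\psi_p^*\}=\delta_{pq}$. Equation (\ref{action}) becomes
\begin{equation}
\widehat P_a=\sum_{r}u_a^r\sum_{p}w_{k_a,r}(N+p)\,\psi_{p+k_a-2r}\psi_p^*,
\label{bilinear}
\end{equation}
where both indices are at least $-N$.

\subsection{Average over the real matrix}

We use the following theorem of Sommers and Khoruzhenko \cite{SK09} (see also \cite{FR09}). For a partition $\lambda$ with at most $N$ parts, the Schur function of the eigenvalues of $G$ has the average
\begin{equation}
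\langle s_\lambda(G)\rangle=\prod_{i=1}^N\frac{(\lambda_i+N-i-1)!!}{(N-i-1)!!}
\label{schur}
\end{equation}
if all $\lambda_i$ are even, and zero otherwise. Here $(-1)!!=0!!=1$.

Put $\omega_{ij}=-\omega_{ji}=(i-1)!!\,(j-1)!!$ if $i>j\geq0$, $i$ is odd and $j$ is even, and let the other entries be zero. Define a linear functional on the exterior algebra by $\Lambda(x^{l_1}\wedge\dots\wedge x^{l_M})=\Pf(\omega_{l_il_j})$, with the value zero for odd $M$. For even $M$ and $l_1>\dots>l_M$ we have
\begin{equation}
\Lambda(x^{l_1}\wedge\dots\wedge x^{l_M})=\prod_{i=1}^M(l_i-1)!!\;\one_{\{l_i\equiv i\ ({\rm mod}\ 2)\}}.
\label{parity}
\end{equation}
To see this, remove the double factorials from the rows and columns. If $l_1$ is even, the first row vanishes. If two consecutive $l_i$ have the same parity, two rows coincide. In the remaining case the second row has just one nonzero entry, in the first column, and the Pfaffian is $1$ by induction.

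Since $\Delta s_\lambda$ corresponds to $l_i=\lambda_i+N-i$, (\ref{schur}) and (\ref{parity}) give $\langle\phi(G)\rangle=\Lambda(\Delta\phi)/\Lambda(\Omega)$ for every symmetric polynomial $\phi$. Write $[A]=\Lambda(A\Omega)/\Lambda(\Omega)$ for an operator $A$. Then (\ref{markov}) equals $[\widehat P_n\cdots\widehat P_1]$. We evaluate it by the fermionic Wick theorem, proved in the required form in Appendix A.

\begin{lemma}
If each $\phi_i$ is one of the $\psi_q$ or $\psi_p^*$, then $[\phi_1\cdots\phi_{2n}]=\Pf([\phi_i\phi_j])_{i<j}$.
\end{lemma}

The contractions follow from the parity condition in (\ref{parity}). If two exponents $N+q>N+q'$ are added to $\Omega$, the condition requires $q'\geq0$ to be even and $q$ to be odd. The resulting factor is $(N+q-1)!!\,(N+q'-1)!!=(N-1)!\,\pi_q\pi_{q'}$. If two exponents are removed, they must be adjacent, say $N+p$ and $N+p+1$, and the factor is $1/(N+p)!$. If one exponent is replaced by a new one, the old one must be $N-1$ and the new one must be $N+q$ with $q>0$ odd. The factor is then $(N+q-1)!!/(N-2)!!=\pi_q$. Therefore, for indices at least $-N$,
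$$
[\psi_q\psi_{q'}]=(N-1)!\,I(q,q'),\qquad[\psi_p^*\psi_{p'}^*]=\frac{D(p,p')}{(N-1)!},
$$
$$
[\psi_q\psi_p^*]=\delta_{pq}-[\psi_p^*\psi_q]=\one_{\{q=p<0\}}+R(q)\one_{\{p=-1\}}.
$$
The factors $(N-1)!$ cancel in each pairing of $\psi_{q_n}\psi^*_{p_n}\cdots\psi_{q_1}\psi^*_{p_1}$, and what remains is (\ref{table}).

Insert (\ref{bilinear}) in $[\widehat P_n\cdots\widehat P_1]$ and apply Lemma 1. The same calculation applies to every subset of the traces. Each block consists of two adjacent operators, so the sign of a pairing is the product of the signs of its connected components. The cumulant is therefore the sum over connected pairings. The restriction of the indices to values at least $-N$ has no effect, by the bound on heights in Sec.~III~C.

We now have two polynomials in $u_1,\dots,u_n$ for the cumulant, the other one coming from (\ref{expansion}). They agree on the open set $u_1>\dots>u_n>1$. Comparison of their coefficients proves Theorem 1. \hfill$\square$

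\section{GRAPHS OF LARGE GENUS}

Let $E(\bk;V,m)$ be the number of connected M\"obius graphs with $V$ vertices and $m$ twisted ribbons. Let $E(\bk;V)$ be the number of connected non-orientable graphs with $V$ vertices. Set
$$
k_*=\min_ak_a,\qquad h=k-V.
$$
The genus is $h+2-n$ for $n$ polygons and $h+1$ for one. From now on $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{theorem}
For all $n\geq2$, all $\bk$ with sum $2k$, $1\leq V\leq k-1$ and $1\leq m\leq k$,
\begin{align}
\left|\frac{E(\bk;V,m)}{\te_{h+1,m}(k)}-1\right|&\leq(2k)^{Cn}\exp\Big(-\frac{k_*}{40nk}\min\big\{h,\,m\sqrt{h/k}\big\}\Big),\label{asym1}\\
\left|\frac{E(\bk;V)}{\sum_{m'=1}^k\te_{h+1,m'}(k)}-1\right|&\leq(2k)^{Cn}\exp\Big(-\frac{c\,k_*h}{nk}\Big).\label{asym2}
\end{align}
\end{theorem}

The denominators are given explicitly by (\ref{one}). For fixed $n$, the right side of (\ref{asym2}) tends to zero whenever $k_*h/(k\log k)\to\infty$. This includes polygons of comparable sizes with $h\gg\log k$, and genus proportional to $k$ with $k_*\gg\log k$.

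\subsection{Lattice paths}

Let $F_m(N)=\sum_VE(\bk;V,m)N^V$, which is the sum of $F_{\bk,\br}$ over $\sum_ar_a=k-m$. We first prove that, for $m\geq1$, every integer $\sigma\geq2$ and every complex $N$ with $|N|\leq\sigma-1$,
\begin{equation}
|F_m(N)-f_m(N)|\leq(2k)^{Cn}\Big(1+\frac{m}{n(\sigma+2k)}\Big)^{-k_*/2}f_m(\sigma).
\label{key}
\end{equation}

By (\ref{action}), $w_{\ell,r}(N+p)$ is a sum over paths which start at height $p$ and have $\ell$ steps $\pm1$, of which $r$ go down. A step from $z$ to $z-1$ carries the factor $N+z$. Thus a chain in (\ref{main}) becomes a path. Since $m\geq1$, all chains are open, and their rises add up to $2m$.

{\it Cancellation.} Consider a term with only one chain, all of whose links have nonnegative height. Its blocks occur in the order $1,\dots,n$, and its ends are joined by $+R(2m-1)$. The pairing is noncrossing and has sign $+1$. These terms coincide with those terms of (\ref{one}) whose paths are nonnegative at the times $k_1+\dots+k_a$, $1\leq a<n$. Hence every term left in $F_m-f_m$ has either at least two chains, or one chain which starts at $-1$ and is negative at some time $\geq k_*$.

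{\it Positive weights.} Put $b_z=\sigma+z$ for $z\geq0$ and $b_z=\sigma-1-z$ for $z<0$. Then $|N+z|\leq b_z$. Give a step between $z-1$ and $z$, in either direction, the {\it weight} $\sqrt{b_z}$. The weight of a path is the product over its steps. It is invariant under reversal and under reflection about height $-1$.

For a chain from $p\leq-1$ to $q\geq0$, the product of $|N+z|$ over down steps is at most its weight times $\prod_{p<z\leq q}b_z^{-1/2}$. We also have
$$
|\pi_q|\leq(b_0\cdots b_q)^{1/2}\ \ (q\text{ odd}),\qquad|\pi_q|\leq(b_1\cdots b_q)^{1/2}\ \ (q\text{ even}),\qquad|D(p,p+1)|\leq b_{p+1}\cdots b_{-1}.
$$
When these bounds are multiplied, each $R$ leaves the factor $1$, each $I$ leaves $b_0^{-1/2}$, and each $D$ leaves $b_{p+1}^{1/2}\leq(2kb_0)^{1/2}$. There are equally many $I$'s and $D$'s. So the modulus of a term is at most $(2k)^n$ times the product of the weights of its chains.

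For a lower bound on $f_m(\sigma)$, let $Z_m$ be the sum over all paths of length $2k$ from $-1$ to $2m-1$, with the factor $\sqrt{\max(\sigma+z,0)}$ for each step between $z-1$ and $z$. Since $\sigma$ is an integer, a path going below $-\sigma$ contributes zero to both $Z_m$ and $f_m(\sigma)$. It follows that $f_m(\sigma)=Z_m\prod_{i=0}^{m-1}\{(\sigma+2i)/(\sigma+2i+1)\}^{1/2}$, and hence
\begin{equation}
(2k)^{-1/2}Z_m\leq f_m(\sigma)\leq Z_m.
\label{Z}
\end{equation}

{\it Meanders and bridges.} Call a path a meander if it starts at $-1$ and never goes below $-1$. Let $A(\ell,d)$ be the total weight of meanders of length $\ell$ and rise $d$. Then $A(2k,2m)\leq Z_m$. Appending one meander to another lifts it, so for $\ell'\leq2k$
\begin{equation}
A(\ell+\ell',d+d')\geq\Big(1+\frac d{\sigma+2k}\Big)^{\ell'/2}A(\ell,d)A(\ell',d').
\label{lift}
\end{equation}

Call any path from $-1$ to $-1$ a bridge. The total weight of bridges of length $\ell$ is at most $(\ell+1)A(\ell,0)$. To prove this, let $X_j(\zeta)$ be the generating function of paths from $j-1$ to $j-1$ which never go lower, with $\zeta$ marking half the length. Then $X_j=1/(1-\zeta b_jX_{j+1})$ and $1\preceq X_0\preceq X_1\preceq\cdots$, where $\preceq$ compares coefficients. The generating function of bridges is
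$$
\frac1{1-2\zeta b_0X_1}=\sum_{j\geq0}(\zeta b_0)^jX_0^{j+1}X_1^j\preceq\sum_{j\geq0}\zeta^jb_0\cdots b_{j-1}(X_0\cdots X_j)^2.
$$
The $j$th term on the right counts meanders of rise zero with a marked time at height $j-1$. This proves the claim.

{\it Rearrangement.} Take a term left in $F_m-f_m$, and cut each chain at its first and last visits to $-1$. After reflection and reversal of the first piece, the chain consists of a meander, a bridge and a meander. There are at most $2n$ meanders in all, and their rises add up to $2m$. So one of them has rise at least $m/n$.

The other pieces have total length at least $k_*$. If there are several chains, they include a whole chain. If there is one, its bridge has length at least $k_*$.

Fix the lengths and rises of all pieces and sum over the paths. Replace the bridges by meanders of rise zero, at a cost of at most $(2k+1)^n$. Concatenate all the pieces, with the one of largest rise first. By (\ref{lift}) the total weight is at most
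$$
(2k+1)^n\Big(1+\frac m{n(\sigma+2k)}\Big)^{-k_*/2}A(2k,2m).
$$
There are at most $(4n)^n$ choices of pairing and summands, and at most $(2k+1)^{5n}$ choices of lengths and rises. Since $n\leq2k$, (\ref{Z}) now gives (\ref{key}).

\subsection{Fixed number of twists}

To extract coefficients we use the following estimate, proved in Appendix B.

\begin{lemma}
Let $1\leq m\leq k$ and $1\leq V\leq k-1$. There is a number $\rho\in[(2k)^{-3},(2k)^3]$ such that $\sigma=\lceil\rho\rceil+1$ satisfies
$$
\sigma+2k\leq\frac{4mk}h+\frac{6k^{3/2}}{h^{1/2}},\qquad f_m(\sigma)\leq(2k)^C\rho^V\,\te_{h+1,m}(k).
$$
\end{lemma}

Apply Cauchy's inequality to (\ref{key}) on the circle $|N|=\rho$. The left side of (\ref{asym1}) is then at most $(2k)^{Cn}(1+x)^{-k_*/2}$, where $x=m/\{n(\sigma+2k)\}\leq1$. With $\mu=\min\{h,m\sqrt{h/k}\}$, Lemma 2 gives $\sigma+2k\leq10mk/\mu$. Hence $\log(1+x)\geq x/2\geq\mu/(20nk)$, which proves (\ref{asym1}).

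\subsection{Sum over twists}

A connected orientable graph can be made free of twists in exactly one way by reflecting some of the polygons $2,\dots,n$. Thus
\begin{equation}
E(\bk;V)=\sum_{m=0}^kE(\bk;V,m)-2^{n-1}E(\bk;V,0).
\label{total}
\end{equation}
Put $m_0=\lfloor10^{-3}\sqrt{hk}\rfloor$. If $m_0=0$, then $k<10^6$, and these finitely many cases are covered by enlarging $C$. Assume $m_0\geq1$. For $m>m_0$, (\ref{asym1}) gives the relative error required in (\ref{asym2}). It remains to show that the terms with $m\leq m_0$ are negligible.

Take $\rho$ and $\sigma$ from Lemma 2 for $V$ and $2m_0$, so that $\sigma+2k\leq7k^{3/2}h^{-1/2}$. Put $\theta=1+2/(\sigma+2k)$. In a path contributing to $Z_m$, turn one of the $k-m$ down steps into an up step. The factor of this step does not decrease. Each later step is lifted by $2$ and gains at least $\theta^{1/2}$. Every path of $Z_{m+1}$ arises in at most $k+m+1$ ways. By the inequality of arithmetic and geometric means,
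$$
(k+m+1)Z_{m+1}\geq Z_m\sum_{i=0}^{k-m-1}\theta^{i/2}\geq(k-m)\,\theta^{(k-m-1)/4}Z_m.
$$
For $1\leq m<2m_0$ we have $k-m-1\geq k/2$, and so
$$
\log\frac{Z_{m+1}}{Z_m}\geq\frac k{8(\sigma+2k)}-\frac{2m+1}{k-m}\geq\Big(\frac1{56}-\frac1{125}\Big)\sqrt{\frac hk}.
$$
Consequently $Z_m\leq e^{-ch}Z_{2m_0}$ for $1\leq m\leq m_0$. For these $m$, (\ref{Z}) and Lemma 2 give
\begin{equation}
\te_{h+1,m}(k)\leq\rho^{-V}f_m(\sigma)\leq(2k)^Ce^{-ch}\,\te_{h+1,2m_0}(k).
\label{small}
\end{equation}
By (\ref{asym1}), the same bound holds for $E(\bk;V,m)$ with $(2k)^{Cn}$ in place of $(2k)^C$.

Finally consider $m=0$. Twisting the ribbon attached to a specified side is an injection into the graphs with $m=1$. It changes $V$ by at most two, since removing or attaching a ribbon changes the number of boundary curves by at most one. Now take $\rho$ from Lemma 2 for $V$ and $m=1$. By (\ref{key}),
$$
E(\bk;V,0)\leq(2k)^6\rho^{-V}F_1(\rho)\leq(2k)^{Cn}\,\te_{h+1,1}(k),
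$$
and (\ref{small}) applies again. Inserting these bounds in (\ref{total}) and using $k_*/(nk)\leq1$, we obtain (\ref{asym2}). This completes the proof of Theorem 2. \hfill$\square$

\section{CONCLUDING REMARKS}

Equations (\ref{expansion}) and (\ref{main}), together with the Harer--Zagier formula for $n=1$ and $m=0$, determine all multi-time correlators of power sums of the walkers. This answers the question raised in \cite{KK03}. When $T\to\infty$ at fixed times, only $m=0$ survives, and the closed chains give the correlators of Dyson's model. When all times equal $T$, every $\gamma_a$ is $1$. Then $\sum_\br F_{\bk,\br}(N)$ is the joint cumulant of traces for the GOE with off-diagonal variance one.

The formula contains signs, and it does not record the ribbons between each pair of polygons separately. It would be interesting to find a bijective proof which gives this finer information. We also leave open whether the factor $(2k)^{Cn}$ in Theorem 2, which causes the logarithm in its range of application, can be replaced by one depending only on $n$.

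\appendix

\section{WICK THEOREM FOR THE FUNCTIONAL}

We prove Lemma 1 by the standard argument. Work in the exterior algebra on $x^0,\dots,x^{L-1}$, where $L>N$ is large enough to contain all indices involved. The operators $\psi_q,\psi_p^*$ span a space ${\cal V}$ of dimension $2L$, on which the anticommutator is a nondegenerate bilinear form.

The $\psi_q$ with $q<0$ and the $\psi_p^*$ with $p\geq0$ span an $L$-dimensional subspace ${\cal V}_\Omega$ which annihilates $\Omega$. The operators $\psi_q-\sum_p\omega_{N+q,N+p}\psi_p^*$ span an $L$-dimensional subspace ${\cal V}_\Lambda$. Expansion of a Pfaffian along its first row shows that $\Lambda\circ\phi=0$ for $\phi\in{\cal V}_\Lambda$. If $\phi$ belongs to both subspaces, then $\{\phi,\phi'\}=[\phi\phi']+[\phi'\phi]=0$ for all $\phi'\in{\cal V}$, so $\phi=0$. Hence ${\cal V}={\cal V}_\Lambda\oplus{\cal V}_\Omega$.

In $[\phi_1\cdots\phi_{2n}]$ we may replace $\phi_1$ by its component $\phi\in{\cal V}_\Omega$. Move $\phi$ to the right, using $\{\phi,\phi_j\}=[\phi_1\phi_j]$. The result is
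$$
[\phi_1\cdots\phi_{2n}]=\sum_{j=2}^{2n}(-1)^j[\phi_1\phi_j]\,[\phi_2\cdots\phi_{j-1}\phi_{j+1}\cdots\phi_{2n}],
$$
which is the recursion defining the Pfaffian. \hfill$\square$

\section{COEFFICIENTS FOR ONE POLYGON}

We prove Lemma 2. Write $f_m(N)=\sum_{j=1}^ka_jN^j$, so that $a_V=\te_{h+1,m}(k)$.

{\it Zeros.} By (\ref{w}), $w_{\ell,r}(x)$ is $\ell!/(\ell-r)!$ times the coefficient of $y^r$ in $(1+y/2)^{\ell-r}(1+y)^x$. Substitute $y=2\eta/(1-\eta)$ in the corresponding residue. Then (\ref{one}) shows that $f_m$ is a positive multiple of $\pi_{2m-1}Q_{k-m}$, where
\begin{equation}
\sum_{j\geq0}Q_j(N)\eta^j=\frac{(1+\eta)^{N-1}}{(1-\eta)^{N+2m}}.
\label{Q}
\end{equation}
These are Meixner--Pollaczek polynomials, as in the case of the GUE moments \cite{CMOS}. Differentiation gives
$$
(j+1)Q_{j+1}=(2N+2m-1)Q_j+(j+2m)Q_{j-1}.
$$
At a zero of $Q_{k-m}$, the number $2N+2m-1$ is thus an eigenvalue of a tridiagonal matrix. This matrix is similar to a real antisymmetric one with entries $\pm\sqrt{j(j+2m)}$, $1\leq j<k-m$, each of modulus at most $k$. So the zeros of $f_m$ are $0,-2,\dots,-2m+2$ and $k-m$ points $\frac12-m+\sqrt{-1}\,y$ with $y\in[-k,k]$.

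{\it Comparison of coefficients.} It follows that $\varphi(N)=f_m(N)/N$ is a positive multiple of a product of at most $k$ monic linear and quadratic factors, all of whose coefficients lie in $[1/4,2k^2]$. Expand this product. Every term of a given degree comes from a term of either adjacent degree, when that degree occurs, by changing the choice in one factor. Therefore $a_1,\dots,a_k>0$, and the ratio of two adjacent coefficients is at most $k\cdot8k^2=(2k)^3$.

The zeros of $\varphi$ have negative real parts, so $|\varphi(N)|>|\varphi(-N)|$ for ${\rm Re}\,N>0$. Hence all zeros of $\varphi(N)\pm\varphi(-N)$ lie on the imaginary axis, as in the Hermite--Biehler theorem. Newton's inequalities in the variable $N^2$ show that the sequence $\dots,a_{V-2},a_V,a_{V+2},\dots$ is log-concave. We can therefore choose $\rho_1\in[(2k)^{-3},(2k)^3]$ so that $a_V\rho_1^V$ is the largest of the terms $a_j\rho_1^j$ with $j\equiv V$ (mod 2). Every other index is adjacent to one of these, and so
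$$
f_m(\rho_1)\leq(2k)^7a_V\rho_1^V.
$$

{\it Choice of radius.} Put $\rho_0=4mk/h+2k^{3/2}h^{-1/2}$. Summing over the zeros $-\xi$ of $f_m$, we get for $x\geq\rho_0$
$$
k-\frac{xf_m'(x)}{f_m(x)}=\sum_\xi{\rm Re}\,\frac\xi{x+\xi}\leq\frac{2mk}x+\frac{k^3}{x^2}<h.
$$
Thus $x^{-V}f_m(x)$ increases for $x\geq\rho_0$. The number $\rho=\min(\rho_0,\rho_1)$ lies in $[(2k)^{-3},(2k)^3]$ and satisfies $f_m(\rho)\leq(2k)^7a_V\rho^V$. The first inequality of Lemma 2 follows from $\sigma\leq\rho_0+2$ and $h\leq k$.

It remains to pass from $\rho$ to $\sigma$. The series (\ref{Q}) multiplied by $1-\eta$ is
$$
\Big(\frac{1+\eta}{1-\eta}\Big)^{N+m-1}(1-\eta^2)^{-m},
$$
which has nonnegative coefficients for $N\geq0$. So $Q_j(N)$ is nondecreasing in $j$, and
$$
Q_j(N+1)=Q_j(N)+2\sum_{i<j}Q_i(N)\leq(2j+1)Q_j(N).
$$
Also $\pi_{2m-1}$ is multiplied by $1+2m/\rho$ when $N$ passes from $\rho$ to $\rho+2$. Hence
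$$
f_m(\sigma)\leq f_m(\rho+2)\leq(2k)^2(1+2m/\rho)f_m(\rho)\leq(2k)^Ca_V\rho^V,
$$
which is the second inequality. \hfill$\square$

\end{document}
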